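\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wtn}{\widetilde{\nabla}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\A}[1]{A.\ref{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{A.}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Boolean Logic convergence bound\\ without a descent argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boolean Logic trains a neural network by flipping its $\pm1$ weights according to an accumulated signal. Leconte modelled this rule as error feedback and bounded the average squared gradient norm for smooth non-convex losses. We give a short proof of that theorem, with its stated constants. A bounded accumulator forces the gradients to average to zero, and smoothness then bounds each of them. The resulting estimate holds almost surely at every iteration, and needs only two of the four original terms.
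\end{abstract}

\section{Introduction}
Networks with binary weights are cheap to store and to evaluate \citep{courbariaux2015}. Training one amounts to the discrete problem
\[
\min_{w\in\{\pm1\}^d} f(w),
\]
where $f:\R^d\to\R$ is the expected loss and $d$ counts the weights. The Boolean Logic optimizer of \citet{nguyen2023} works directly on the vertices of this cube. It accumulates an optimization signal for each weight, and clears the accumulator when it decides to flip that weight.

Guarantees for quantized training usually contain an error floor \citep{li2017}. \citet[Theorem~3.1]{leconte2024} gave such a guarantee for Boolean Logic, and the analysis is taken up in \citet[Appendix~A.2]{nguyen2024}. We know of no other proof. It follows the error feedback method of \citet{stich2018} and \citet{karimireddy2019}, and has three parts: a recursive second-moment estimate for the residual, a variance estimate for the rounding error, and a descent inequality for $f$ along a virtual sequence. \citet{nikdan2026} also use descent along a virtual sequence for a related optimizer.

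In this work we show that none of the three parts is needed. We keep only the virtual sequence and the one-line identity for its mean. The sequence is bounded, so its increments average to zero. This principle is familiar from herding \citep{welling2009,gelfand2010}, and \citet{long2020} apply it to the latent weights of a quantized network. Our contribution is to notice that, together with the diameter of the cube, it yields the whole theorem.

\section{Continuous Abstraction of the Boolean optimizer}
The theorem concerns the recursion in Algorithm~\ref{alg}, where $\wtn f(w_t)$ is the optimization signal, treated as a stochastic gradient on a fresh mini-batch.

\begin{algorithm}[ht]
\caption{Error feedback form of Boolean Logic \citep{leconte2024}}\label{alg}
\KwData{step size $\eta>0$, fixed $w_0\in\{\pm1\}^d$, $e_0=0$}
\For{$t=0,1,2,\dots$}{
$m_t\gets e_t+\eta\wtn f(w_t)$\;
$\Delta_t\gets Q_1(m_t,w_t)$\;
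$w_{t+1}\gets Q_0(w_t-\Delta_t)$\;
$e_{t+1}\gets m_t-\Delta_t$\;
}
\end{algorithm}

Both quantizers act coordinatewise. The map $Q_0$ rounds to $\{\pm1\}$, possibly at random, so every $w_t$ is a vertex of the cube. For $m\in\R$ and $w\in\{\pm1\}$, the flipping rule is
\[
Q_1(m,w)=w\Big(\operatorname{ReLU}(wm-1)+\tfrac12\sign(wm-1)+\tfrac12\Big).
\]
This equals $m$ if $wm>1$ and $0$ if $wm<1$. At $wm=1$ it lies between $0$ and $m$, whichever convention is used for $\sign(0)$. We need only two consequences:
\begin{equation}\label{eq:Q1}
|m-Q_1(m,w)|\le|m|,
\qquad\text{and}\qquad
Q_1(m,w)=0\ \text{ if }|m|<1.
\end{equation}

\section{Non-convex analysis}
We first state the hypotheses and the result. The proof then takes one lemma and an application of the arithmetic--geometric mean inequality.

\subsection{Preliminaries}
The assumptions are those of \citet{leconte2024}, in the same order. We write $\|\cdot\|$ for the Euclidean norm.

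\begin{assumption}\label{a:lower}
Lower bound: $f\ge f_*$ on $\R^d$ for some $f_*\in\R$.
\end{assumption}
\begin{assumption}\label{a:smooth}
Smoothness: for some $L>0$, $\|\nabla f(w)-\nabla f(v)\|\le L\|w-v\|$ for all $w,v$.
\end{assumption}
\begin{assumption}\label{a:signal}
Stochastic signal: for some $\sigma>0$, $\E[\wtn f(w)]=\nabla f(w)$ and $\E\|\wtn f(w)\|^2\le\sigma^2$ for all $w$.
\end{assumption}
\begin{assumption}\label{a:comp}
Compression: for some $\delta\in[0,1)$, $\|Q_1(v,w)-v\|^2\le\delta\|v\|^2$ for all $v,w$.
\end{assumption}
\begin{assumption}\label{a:acc}
Bounded accumulator: for some $\kappa>0$, $\|m_t\|_\infty\le\eta\kappa$ for all $t\ge0$.
\end{assumption}
\begin{assumption}\label{a:round}
Unbiased rounding: $\E[Q_0(u)\mid u]=u$. We require this only at the points $u=w_t-\Delta_t$ that the algorithm rounds.
\end{assumption}

\begin{theorem}\label{thm}
Under \A{a:smooth}, \A{a:signal}, \A{a:acc} and \A{a:round}, the iterates of Algorithm~\ref{alg} satisfy, almost surely and for every $t\ge0$,
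\begin{equation}\label{eq:pointwise}
\|\nabla f(w_t)\|^2\le 2L\sigma^2\eta+\frac{Ld\kappa}{2}.
\end{equation}
In particular, under \A{a:lower} to \A{a:round}, for every $T\ge1$,
\begin{equation}\label{eq:original}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(w_t)\|^2\le\frac{A^*}{T\eta}+B^*\eta+C^*\eta^2+Lr_d,
\end{equation}
with $A^*=2(f(w_0)-f_*)$, $B^*=2L\sigma^2$, $C^*=4L^2\sigma^2\frac{\delta}{(1-\delta)^2}$ and $r_d=\frac{d\kappa}{2}$.
\end{theorem}

\begin{remark}
Inequality \eqref{eq:original} is Theorem~3.1 of \citet{leconte2024}. The proof given there ends with the floor $2Ld\kappa$, four times the stated one. Here we obtain the stated value $Ld\kappa/2$.
\end{remark}

\begin{remark}
In \citet{leconte2024}, \A{a:comp} and \A{a:round} are imposed at all arguments. Taken literally this is too much: \A{a:comp} fails when $0<\|v\|_\infty<1$, and a $\pm1$-valued rounding cannot be unbiased outside $[-1,1]$. They are naturally read as conditions along the run. Our proof takes no advantage of the inconsistency, since it uses \A{a:round} only along the run and takes from \A{a:comp} only that $C^*\ge0$.

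Read this way, the hypotheses can all be met. Take $f(w)=-\frac2\pi\sum_i\cos(\frac\pi2w_i)$, exact gradients, stochastic rounding and $\eta=\frac32$. Then $\nabla f(w)=w$ at every vertex, so $m_t=\Delta_t=\frac32w_t$, $e_t=0$, and each weight flips with probability $\frac34$ at each step. The constants are $L=\frac\pi2$, $\sigma^2=d$, $\delta=0$ and $\kappa=1$.
\end{remark}

\begin{remark}
We use \A{a:acc} for all $t$, as it is stated in \citet{leconte2024}. If it is known only for $t<T$ and the other assumptions remain in force, then \eqref{eq:pointwise} still holds for $t<T$, and hence so does \eqref{eq:original}. Indeed, \A{a:signal} and \A{a:comp} give $\E\|e_{t+1}\|\le\sqrt\delta\,(\E\|e_t\|+\eta\sigma)$. Thus $\E\|e_t\|$ is bounded, which suffices for Lemma~\ref{lem}. The only other use of \A{a:acc} is in the case $\eta\kappa<1$ of Section~\ref{sec:proof}. There we still have $w_t=w_0$ for $t<T$, while $\Delta_0=0$ and \A{a:comp} force $m_0=0$, so that $\nabla f(w_0)=0$.
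\end{remark}

The lemma says that the gradients, as vectors, average to zero.

\begin{lemma}\label{lem}
Under \A{a:signal}, \A{a:acc} and \A{a:round},
\[
G_N:=\frac1N\sum_{t=0}^{N-1}\E[\nabla f(w_t)]\longrightarrow0\qquad\text{as }N\to\infty.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Q1} and \A{a:acc}, $\|e_t\|_\infty\le\eta\kappa$ for all $t$. So $w_t$, $m_t$, $e_t$ and $\Delta_t$ are uniformly bounded. Using \A{a:round} and then \A{a:signal},
\[
\E[w_{t+1}-e_{t+1}]=\E[(w_t-\Delta_t)-(m_t-\Delta_t)]=\E[w_t-e_t]-\eta\,\E[\nabla f(w_t)].
\]
Summing over $t<N$ gives $\eta NG_N=w_0-\E[w_N-e_N]$, which is bounded in $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{sec:proof}
We distinguish whether the accumulator is allowed to reach the flipping threshold.

\begin{proof}
Suppose $\eta\kappa<1$. Then every $\Delta_t$ is zero by \eqref{eq:Q1} and \A{a:acc}, so \A{a:round} gives $\E[w_t]=w_0$. A $\pm1$-valued variable with mean $1$ or $-1$ is almost surely constant, hence $w_t=w_0$ almost surely. Thus $G_N=\nabla f(w_0)$ for every $N$, and this vector is zero by Lemma~\ref{lem}. So \eqref{eq:pointwise} holds.

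Suppose $\eta\kappa\ge1$, and let $w$ be any vertex of the cube. Any two vertices are at distance at most $2\sqrt d$, so \A{a:smooth} gives
\[
\|\nabla f(w)-G_N\|\le\frac1N\sum_{t=0}^{N-1}\E\|\nabla f(w)-\nabla f(w_t)\|\le2L\sqrt d.
\]
Letting $N\to\infty$ and applying Lemma~\ref{lem}, we get $\|\nabla f(w)\|\le2L\sqrt d$. We also have $\|\nabla f(w)\|\le\sigma$, by \A{a:signal} and Jensen's inequality. We multiply these two bounds, then use the arithmetic--geometric mean inequality and $1/\eta\le\kappa$:
\[
\|\nabla f(w)\|^2\le2L\sigma\sqrt d\le2L\sigma^2\eta+\frac{Ld}{2\eta}\le2L\sigma^2\eta+\frac{Ld\kappa}{2}.
\]
Each $w_t$ is a vertex, so \eqref{eq:pointwise} holds in this case too.

Finally, the right side of \eqref{eq:pointwise} is $B^*\eta+Lr_d$, and $A^*,C^*\ge0$ by \A{a:lower} and \A{a:comp}. Taking expectations and averaging over $t<T$ proves \eqref{eq:original}.
\end{proof}

\section{Conclusion}
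Of the four terms in \eqref{eq:original}, those for initialization and compression can be removed, together with \A{a:lower} and \A{a:comp}. The proof also shows how to read the two that remain. For Algorithm~\ref{alg}, a bounded accumulator is a condition on the loss: by Lemma~\ref{lem}, it places $0$ in the convex hull of the gradients at the vertices. If $\eta\kappa<1$, the run starts at a stationary point and stays there. If $\eta\kappa\ge1$, every vertex satisfies the bound, whether or not it is visited. In both cases the bound already holds at $w_0$, so a guarantee that training improves on its initialization would require a finer estimate.

\begin{thebibliography}{11}

\bibitem[Courbariaux et~al.(2015)]{courbariaux2015}
M.~Courbariaux, Y.~Bengio and J.-P.~David.
BinaryConnect: Training deep neural networks with binary weights during propagations.
In \emph{Advances in Neural Information Processing Systems}, 2015.

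\bibitem[Gelfand et~al.(2010)]{gelfand2010}
A.~E.~Gelfand, Y.~Chen, L.~van der Maaten and M.~Welling.
On herding and the perceptron cycling theorem.
In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem[Karimireddy et~al.(2019)]{karimireddy2019}
S.~P.~Karimireddy, Q.~Rebjock, S.~U.~Stich and M.~Jaggi.
Error feedback fixes SignSGD and other gradient compression schemes.
In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Leconte(2024)]{leconte2024}
L.~Leconte.
Boolean Logic as an Error feedback mechanism.
arXiv:2401.16418, 2024.

\bibitem[Li et~al.(2017)]{li2017}
H.~Li, S.~De, Z.~Xu, C.~Studer, H.~Samet and T.~Goldstein.
Training quantized nets: A deeper understanding.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[Long et~al.(2020)]{long2020}
Z.~Long, P.~Yin and J.~Xin.
Recurrence of optimum for training weight and activation quantized networks.
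arXiv:2012.05529, 2020.

\bibitem[Nguyen(2023)]{nguyen2023}
V.~M.~Nguyen.
Boolean variation and Boolean logic backpropagation.
arXiv:2311.07427, 2023.

\bibitem[Nguyen et~al.(2024)]{nguyen2024}
V.~M.~Nguyen, C.~Ocampo, A.~Askri, L.~Leconte and B.-H.~Tran.
BOLD: Boolean logic deep learning.
In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2405.16339.

\bibitem[Nikdan et~al.(2026)]{nikdan2026}
M.~Nikdan, A.~Zandieh, D.~Alistarh and V.~Mirrokni.
ECO: Quantized training without full-precision master weights.
arXiv:2601.22101, 2026.

\bibitem[Stich et~al.(2018)]{stich2018}
S.~U.~Stich, J.-B.~Cordonnier and M.~Jaggi.
Sparsified SGD with memory.
In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Welling(2009)]{welling2009}
M.~Welling.
Herding dynamical weights to learn.
In \emph{International Conference on Machine Learning}, 2009.

\end{thebibliography}
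\end{document}
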